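# Testing Sparse $GF(2)$ Polynomials by Identifying Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Diakonikolas, Lee, Matulef, Servedio and Wan that $s$-sparse $GF(2)$ polynomials over $\{0,1\}^n$ can be $\epsilon$-tested with $\mathrm{poly}(s,1/\epsilon)$ queries in time $n\cdot\mathrm{poly}(s,1/\epsilon)$.

Earlier proofs split the variables into blocks, find the blocks that matter, and then read or set the unknown influential variable inside each one. Our tester never looks for an influential block or variable. It checks that one random set of coordinates has no visible effect on the function, merges the $n$ variables at random into a few, and interpolates the result. The proof uses only elementary probability and no external learning or testing theorem.

## 1 Introduction

**Background and motivation.** A tester for a class $\mathcal C$ of Boolean functions has black-box access to an arbitrary $f:\{0,1\}^n\to\{0,1\}$. It must distinguish the case $f\in\mathcal C$ from the case that $f$ differs from every member of $\mathcal C$ on more than an $\epsilon$ fraction of inputs. For $GF(2)$ polynomials with at most $s$ monomials, [DLM+07] showed that $\mathrm{poly}(s,1/\epsilon)$ queries suffice, using time exponential in $s$. Diakonikolas, Lee, Matulef, Servedio and Wan [DLM+08] made the running time polynomial as well. Other proofs, with much better query bounds, were given by Bshouty [Bsh20, Bsh22] and by Bshouty and Haddad [BH26].

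**Our result: a short proof of efficient testability.** We reprove the main theorem of [DLM+08].

**Theorem 1.** *There is an algorithm which, given $s$, $\epsilon$ and black-box access to any $f:\{0,1\}^n\to\{0,1\}$, makes $\mathrm{poly}(s,1/\epsilon)$ queries and runs in time $n\cdot\mathrm{poly}(s,1/\epsilon)$. It accepts with probability at least $2/3$ if $f$ is an $s$-sparse $GF(2)$ polynomial, and rejects with probability at least $2/3$ if $f$ is $\epsilon$-far from every such polynomial.*

As in [DLM+08], the factor $n$ is the cost of writing down a query.

**Techniques.** A proper learner yields a tester [GGR98], but its query complexity grows with $n$. So one wants to run the learner on a function of few variables that stands in for $f$.

In [DLM+08] this function is obtained by randomly partitioning the variables and zeroing the blocks whose variation falls below a random threshold. A structure theorem shows that each surviving block has one dominant variable. A subroutine sets these variables so as to answer the queries of the Schapire–Sellie learner [SS96], and a further analysis controls that subroutine when $f$ is arbitrary.

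The simplest earlier proof we know is that of [Bsh20], as streamlined in [BH26]. It reduces to juntas by a random restriction, searches for the relevant blocks together with witnesses, and tests that each such block behaves like a literal. It then substitutes one variable for each relevant block and learns the resulting function. Finally it uses self-correction to read the hidden variables, in order to check that this function agrees with $f$.

**Current approach.** We pick a random map $\phi:[n]\to[r]$ and learn
$$f_\phi(y)=f(y_{\phi(1)},\dots,y_{\phi(n)}).$$
A query to $f_\phi$ is a single query to $f$. If $f$ is $s$-sparse then so is $f_\phi$, for every $\phi$. Thus completeness needs no information about what the blocks contain.

For soundness, we first reject functions that are far from juntas, by testing a single random set of coordinates. Suppose then that $f$ is close to a junta $g$. If $y$ has exactly $r/2$ ones, the string $(y_{\phi(1)},\dots,y_{\phi(n)})$ is uniformly distributed. So on such *balanced* strings $f_\phi$ is usually close to $g_\phi$, which is usually just $g$ with its variables renamed. A sparse hypothesis that fits $f_\phi$ on balanced strings therefore gives a sparse approximation of $g$, and hence of $f$. The junta $g$ appears only in the analysis. This is why the block search, the literal tests, the self-correction and the agreement check can all be dropped.

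Several ingredients are borrowed, although we prove everything we use.

- The independence test and Lemma 1 are due to Fischer et al. [FKR+04]. Lemma 2 is a version of their analysis of functions far from juntas, with a greedy scan in place of their concentration argument.
- Substituting one variable for a block comes from [Bsh20], and the random map $\phi$ is used for learning in [Bsh22].
- Balanced blockwise-constant strings were used by Chakraborty, García-Soriano and Matsliah [CGM11] to extract noisy random examples from a near-junta.
- Our interpolation routine is a variant of the method of Bshouty and Mansour [BM02], in the tradition of [Zip79, GL89, KM93].

Our contribution is the observation that the learner can be run directly on $f_\phi$, and the short analysis that results.

**Organization.** Section 2 covers the independence test, balanced strings and interpolation. Section 3 analyzes $f_\phi$. Section 4 gives the tester and completes the proof of Theorem 1. Appendix A, which is not needed for Theorem 1, shows that the method also gives one-sided error.

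## 2 Preliminaries and Background

**$GF(2)$ Polynomials:** We identify $\{0,1\}$ with $GF(2)$ and write $x^T=\prod_{i\in T}x_i$. Each Boolean function is a sum of distinct monomials $x^T$ in exactly one way. It is *$s$-sparse* if this sum has at most $s$ terms, counting $x^\emptyset=1$. Fixing variables to constants preserves $s$-sparsity.

*Notation:* We assume $s\ge1$ and $0<\epsilon\le1$. Let $\mathrm{dist}(f,g)=\Pr_x[f(x)\ne g(x)]$ for uniform $x$. The functions are *$\delta$-close* if this is at most $\delta$, and *$\delta$-far* otherwise. An *$m$-junta* is a function that depends on at most $m$ variables. Drawing a uniform integer from a given range counts as one step, and $\tilde O$ hides powers of $\log(2s/\epsilon)$.

**Variation and the Independence Test:** The *independence test* on $S\subseteq[n]$ draws a uniform $x\in\{0,1\}^n$ and forms $x'$ by redrawing the coordinates in $S$ uniformly. It *fires* if $f(x)\neq f(x')$. Let $V(S)$ be the probability that it fires. (This is half the *variation* of [FKR+04].)

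**Lemma 1.** *For all $A,B\subseteq[n]$ we have $V(A)\le V(A\cup B)\le V(A)+V(B)$.*

*Proof.* Let $p_A$ be the conditional probability that $f(x)=1$ given the coordinates outside $A$, so that $V(A)=\mathbb E[2p_A(1-p_A)]$. Since $p_{A\cup B}$ is a conditional expectation of $p_A$, the first inequality follows from the concavity of $2p(1-p)$. For the second, redraw $A$ and then $B$. The intermediate point is uniform, and if $f$ changes overall then it changes in one of the two steps. ∎

When $f$ is far from juntas, even a thin random set has a noticeable effect on it.

**Lemma 2.** *Let $m,t$ be positive integers and let $f$ be $\delta$-far from every $m$-junta. If $S$ contains each coordinate independently with probability $1/t$, then $\Pr_S[V(S)\le\delta/(mt)]\le e^{-m/t}$.*

*Proof.* Call a set $A$ *heavy* if $V(A)>\delta/m$. Scan the coordinates $1,\dots,n$, adding each to a current interval. As soon as the interval is heavy, close it and start an empty one. Let $J$ consist of the last elements of the closed intervals. Then $[n]\setminus J$ is a union of $|J|+1$ possibly empty intervals, none of them heavy.

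If $|J|<m$, Lemma 1 gives $V([n]\setminus J)\le\delta$. Fixing the redrawn bits in the best way then gives a function of the coordinates in $J$ that is $\delta$-close to $f$, a contradiction. So there are $m$ disjoint heavy sets $A_1,\dots,A_m$.

View $S$ as the first color class of a uniformly random $t$-coloring of $[n]$. By Lemma 1, under every coloring one of the $t$ color classes of $A_i$ has $V>\delta/(mt)$. By symmetry, the event $V(A_i\cap S)>\delta/(mt)$ has probability at least $1/t$. These $m$ events are independent, and each implies $V(S)>\delta/(mt)$. The probability that none occurs is at most $(1-1/t)^m\le e^{-m/t}$. ∎

**Balanced Strings:** For even $r$, let $\mathcal B$ be the set of strings in $\{0,1\}^r$ with exactly $r/2$ ones. Write $\mathrm{dist}_{\mathcal B}(F,G)=\Pr_{y\in\mathcal B}[F(y)\ne G(y)]$, with $y$ uniform in $\mathcal B$.

**Lemma 3.** *(a) For every $T\subseteq[r]$ we have $\Pr_{y\in\mathcal B}[y^T=1]\le2^{-|T|}$.*

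*(b) If $F$ and $G$ together depend on at most $\ell$ variables and $r\ge4\ell^2$, then $\mathrm{dist}(F,G)\le2\,\mathrm{dist}_{\mathcal B}(F,G)$.*

*Proof.* Reveal the coordinates in question one at a time. If only ones have appeared so far, the next bit is a one with probability at most $1/2$. This gives (a). Each of the first $\ell$ bits takes a prescribed value with conditional probability at least $(r/2-\ell)/r$. So every pattern on $\ell$ coordinates has probability at least $2^{-\ell}(1-2\ell/r)^\ell\ge2^{-\ell}(1-2\ell^2/r)\ge 2^{-\ell}/2$. This gives (b). ∎

### 2.1 Background on variable-by-variable interpolation

Let $F:\{0,1\}^r\to\{0,1\}$ be arbitrary, with $r$ even. For $0\le j\le r$ and $T\subseteq[j]$, define the *piece* $F_{j,T}$ to be the sum of those monomials $y^W$ of $F$ with $W\cap[j]=T$. Then $F_{0,\emptyset}=F$, each $F_{r,T}$ is either $0$ or $y^T$, and
$$F_{j-1,T}=F_{j,T}+F_{j,T\cup\{j\}}\qquad\text{for }T\subseteq[j-1].\tag{1}$$
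A piece can be evaluated with $2^{|T|}$ queries to $F$. Writing $1_U\in\{0,1\}^j$ for the indicator vector of $U$, we have
$$F_{j,T}(y)=y^T\sum_{U\subseteq T}F(1_U,y_{j+1},\dots,y_r).\tag{2}$$
By linearity it suffices to check (2) for $F=y^W$. In that case the right side is $y^Ty^{W\setminus[j]}$ times the number of sets $U$ with $W\cap[j]\subseteq U\subseteq T$. This number is odd exactly when $W\cap[j]=T$.

The routine in Figure 1 splits pieces using (1) and discards those that are rarely nonzero.

---

Algorithm **Interpolate**$(F,s,d)$

1. Set $L_0=\{\emptyset\}$ and $M=\lceil2^d\ln(20sr)\rceil$.
2. For $j=1,\dots,r$:
   - The *candidates* are the sets $T$ and $T\cup\{j\}$ for $T\in L_{j-1}$.
   - Put a candidate $T$ in $L_j$ if $|T|\le d$ and $F_{j,T}(y)=1$ for at least one of $M$ fresh uniform samples $y\in\mathcal B$. Otherwise discard it.
   - If $|L_j|>s$, halt and reject.
3. Output $h=\sum_{T\in L_r}y^T$.

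---

**Fig. 1.** The subroutine **Interpolate**.

Any output $h$ is $s$-sparse and depends on at most $sd$ variables. At most $2sr$ candidates are examined, so by (2) the routine makes at most $2srM2^d$ queries and takes time $\mathrm{poly}(s,r,2^d)$.

**Theorem 2.** *If $F$ is $s$-sparse, **Interpolate** never rejects. For every $F$, the probability that it outputs an $h$ with $\mathrm{dist}_{\mathcal B}(F,h)>2sr2^{-d}$ is at most $1/10$.*

*Proof.* The pieces $F_{j,T}$ with $T\in L_j$ are nonzero and consist of disjoint sets of monomials of $F$. So $|L_j|\le s$ when $F$ is $s$-sparse.

Now let $F$ be arbitrary. Call a piece *large* if it equals $1$ on more than a $2^{-d}$ fraction of $\mathcal B$. Since $F_{j,T}$ vanishes wherever $y^T$ does, a large piece has $|T|\le d$ by Lemma 3(a). A candidate with a large piece is therefore discarded with probability at most $(1-2^{-d})^M\le1/(20sr)$, whatever happened earlier. So with probability at least $9/10$ no large piece is discarded.

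If $h$ is output, then $h=\sum_{T\in L_r}F_{r,T}$, because these pieces are nonzero. By (1), $F+h$ is the sum of the at most $2sr$ discarded pieces. If none of them is large, then $\mathrm{dist}_{\mathcal B}(F,h)\le2sr2^{-d}$. ∎

The queries in (2) need not be balanced. This does no harm, since the accuracy guarantee holds for every $F$.

## 3 On identifications which preserve distance from sparse polynomials

For $\phi:[n]\to[r]$ and $y\in\{0,1\}^r$, write $y\circ\phi=(y_{\phi(1)},\dots,y_{\phi(n)})$ and $f_\phi(y)=f(y\circ\phi)$. This substitution turns the monomial $x^T$ into the monomial $y^{\phi(T)}$, so $f_\phi$ is $s$-sparse whenever $f$ is. The next theorem is an approximate converse for functions close to a junta.

**Theorem 3.** *Let $f$ be $\delta$-close to an $m$-junta and $23\delta$-far from every $s$-sparse polynomial. Let $r\ge4(m+k)^2$ be even, and let $\phi:[n]\to[r]$ be uniformly random. Except with probability at most $9/40$, every $s$-sparse $h$ that depends on at most $k$ variables has $\mathrm{dist}_{\mathcal B}(f_\phi,h)>\delta$.*

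*Proof.* Let $g$ be $\delta$-close to $f$ and depend only on a set $J$ of at most $m$ coordinates. For each fixed $y\in\mathcal B$, the bits of $y\circ\phi$ are independent and unbiased. Hence
$$\mathbb E_\phi[\mathrm{dist}_{\mathcal B}(f_\phi,g_\phi)]=\mathrm{dist}(f,g)\le\delta.$$
By Markov's inequality, $\mathrm{dist}_{\mathcal B}(f_\phi,g_\phi)\le10\delta$ except with probability at most $1/10$. Also $\phi$ is injective on $J$ except with probability at most $\binom m2/r\le1/8$. These two bounds sum to $9/40$. Fix a $\phi$ with both properties.

Suppose some $h$ as in the statement has $\mathrm{dist}_{\mathcal B}(f_\phi,h)\le\delta$. Then $\mathrm{dist}_{\mathcal B}(g_\phi,h)\le11\delta$. The functions $g_\phi$ and $h$ together depend on at most $m+k$ variables, so Lemma 3(b) gives $\mathrm{dist}(g_\phi,h)\le22\delta$.

The function $g_\phi$ depends only on the variables in $\phi(J)$. By averaging, we can fix the other variables of $h$ to obtain an $s$-sparse $h'$ with $\mathrm{dist}(g_\phi,h')\le22\delta$. As $\phi$ is injective on $J$, we may rename $y_{\phi(i)}$ as $x_i$ for each $i\in J$. This turns $g_\phi$ into $g$, and turns $h'$ into an $s$-sparse polynomial $22\delta$-close to $g$. That polynomial is $23\delta$-close to $f$, a contradiction. ∎

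## 4 The testing algorithm Identify-and-Interpolate

The tester is given in Figure 2. Step 1 removes functions that are far from juntas, and Step 2 handles the rest.

---

Algorithm **Identify-and-Interpolate**$(f,s,\epsilon)$

**Parameters:** Let $\delta=\epsilon/23$, and let $d$ be the least positive integer with $2^d\ge1352\,s^3d^2/\delta$. Set
$$k=sd,\qquad t=6k,\qquad m=12k,\qquad r=4(m+k)^2=676k^2,\qquad N=\lceil2mt/\delta\rceil.$$

1. Put each $i\in[n]$ in $S$ independently with probability $1/t$. Run the independence test $N$ times on this set $S$, and reject if it ever fires.
2. Draw $\phi:[n]\to[r]$ uniformly and run **Interpolate**$(f_\phi,s,d)$. Accept if it outputs a polynomial, and reject otherwise.

---

**Fig. 2.** The algorithm **Identify-and-Interpolate**.

Since $2^d\ge1352\,sk^2/\delta$ and $N\le145k^2/\delta$, we have
$$2sr2^{-d}\le\delta\qquad\text{and}\qquad sN2^{-d}\le1/6.\tag{3}$$

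### 4.1 Time and Query Complexity of Identify-and-Interpolate

By the minimality of $d$, we have $d=O(\log(2s/\epsilon))$ and $2^d=\tilde O(s^3/\epsilon)$. Thus $r=\tilde O(s^2)$, and the number of queries is at most $2N+2srM2^d=\tilde O(s^9/\epsilon^2)$. Drawing $S$ and $\phi$ takes $O(n)$ steps, as does forming each query to $f$. The total time is $n\cdot\mathrm{poly}(s,1/\epsilon)$.

### 4.2 Completeness

**Theorem 4.** *If $f$ is $s$-sparse, the tester accepts with probability at least $2/3$.*

*Proof.* Since $f_\phi$ is $s$-sparse, Step 2 never rejects, by Theorem 2.

Consider Step 1. The monomials of $f$ of degree at most $d$ involve at most $k$ variables, and $S$ contains one of these with probability at most $k/t=1/6$. Each of the $2N$ queried points is uniform. So the probability that some monomial of $f$ of degree above $d$ equals $1$ at one of them is at most $2Ns2^{-d-1}\le1/6$, by (3). If neither event occurs, every monomial of $f$ takes equal values on the two points of each test, and no test fires. ∎

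### 4.3 Soundness

**Theorem 5.** *If $f$ is $\epsilon$-far from every $s$-sparse polynomial, the tester accepts with probability less than $1/3$.*

*Proof.* Suppose first that $f$ is $\delta$-far from every $m$-junta. By Lemma 2, Step 1 is passed with probability at most
$$e^{-m/t}+\Big(1-\frac{\delta}{mt}\Big)^N\le2e^{-2}<\frac13.$$

Otherwise $f$ is $\delta$-close to an $m$-junta. Acceptance requires **Interpolate** to output some $h$, which is $s$-sparse and depends on at most $k$ variables. By Theorem 3, an output with $\mathrm{dist}_{\mathcal B}(f_\phi,h)\le\delta$ has probability at most $9/40$. By Theorem 2 and (3), an output with $\mathrm{dist}_{\mathcal B}(f_\phi,h)>\delta$ has probability at most $1/10$. The total is $13/40<1/3$. ∎

Section 4.1 and Theorems 4 and 5 together prove Theorem 1.

## 5 Conclusion and future directions

Sparse $GF(2)$ polynomials can be tested efficiently without any access to their influential variables. The argument works because the class is closed under identifying and fixing variables, and because its members are very close to small juntas.

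We have not optimized the query complexity, and the testers of [Bsh20, Bsh22, BH26] use far fewer queries. It would be interesting to know whether a more economical learner, run directly on $f_\phi$, can match their bounds. Another question is how few queries suffice with one-sided error, for which Appendix A gives a polynomial bound.

## A One-sided error

Only Step 1 can reject a sparse polynomial. If $r$ is taken larger, that step can be removed from the algorithm and carried out in the analysis instead. We use the standard pairwise independence of the points of a random subspace, which [BH26] also use, for a different purpose.

**Theorem 6.** *Theorem 1 holds with a tester that accepts every $s$-sparse polynomial with probability $1$.*

*Proof.* Let $\delta=\epsilon/23$, $k=sd$, $t=20k$ and $m=3t$. Let $q=2^b$ be the least power of two with $q-1\ge20mt/\delta$, and let $r=tq^2$. Take $d$ to be the least positive integer for which $2sr2^{-d}\le1/(40q)$. Since $q$ and $r$ are polynomially bounded in $s,d,1/\epsilon$, we have $d=O(\log(2s/\epsilon))$.

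The tester runs Step 2 alone with these parameters. It has the required complexity and never rejects an $s$-sparse $f$.

Let $f$ be $\epsilon$-far from every $s$-sparse polynomial. If $f$ is $\delta$-close to an $m$-junta, the second case in the proof of Theorem 5 applies, because $r\ge4(m+k)^2$ and $1/(40q)\le\delta$. So assume that $f$ is $\delta$-far from every $m$-junta.

Independently of the run, draw a uniformly random bijection $\sigma:[r]\to[t]\times GF(2)^b\times GF(2)^b$, and write $\sigma(j)=(c_j,a_j,a'_j)$. Let $Q=\{j:c_j=1\}$ and $S=\phi^{-1}(Q)$. For each nonzero $u\in GF(2)^b$, define $y(u),z(u)\in\{0,1\}^r$ by
$$y(u)_j=\langle a_j,u\rangle,\qquad z(u)_j=\begin{cases}\langle a'_j,u\rangle&\text{if }j\in Q,\\ \langle a_j,u\rangle&\text{if }j\notin Q.\end{cases}$$
Let $E$ be the event that $f_\phi(y(u))\ne f_\phi(z(u))$ for some $u\neq0$.

*The event $E$ is likely.* Condition on $\sigma$. The labels $\sigma(\phi(i))$ are independent and uniform, so $S$ is distributed as in Lemma 2. Given $S$, each pair $(y(u)\circ\phi,\,z(u)\circ\phi)$ is distributed as in the independence test on $S$. These $q-1$ pairs are pairwise independent, since two distinct nonzero vectors over $GF(2)$ are linearly independent. If $V(S)>\delta/(mt)$, Chebyshev's inequality bounds the probability that none fires by $1/((q-1)V(S))\le1/20$. By Lemma 2, $\Pr[\overline E]\le e^{-3}+1/20<1/10$.

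*An accurate output makes $E$ unlikely.* Condition instead on $\phi$ and on a run that outputs an $h$ with $\mathrm{dist}_{\mathcal B}(f_\phi,h)\le1/(40q)$. Each $y(u)$ and each $z(u)$ is a fixed balanced string permuted by $\sigma$, and so is uniform in $\mathcal B$. Hence $h$ differs from $f_\phi$ on one of these fewer than $2q$ strings with probability at most $1/20$. The set $Q$ contains a variable of $h$ with probability at most $k/t=1/20$. If neither happens, then for every $u\neq 0$,
$$f_\phi(y(u))=h(y(u))=h(z(u))=f_\phi(z(u)).$$
So the conditional probability of $E$ is at most $1/10$.

If the tester accepts, then $E$ fails, or $E$ holds and the output is accurate in the above sense, or the output is inaccurate. Each case has probability at most $1/10$, the last by Theorem 2. The tester therefore accepts with probability at most $3/10$. ∎
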